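# Discrete spatial scales from a continuum of place fields: optimal softmax position encoding in large arenas

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid cells occur at a few discrete scales, although place field sizes vary continuously. The pattern formation theory of Sorscher, Mel, Ganguli and Ocko derives grids from a squared-error position encoding objective, but its discrete scales are artifacts of the finite arena. Here we analyze the cross-entropy loss on which their recurrent networks were trained, with a freely optimized hidden layer and a quadratic penalty of strength $0<\lambda<1$ on rates and readout weights. For any uniformly tiled population of isotropic, exponentially decaying place fields, we prove that as a periodic arena grows, the power spectrum of every asymptotically optimal code converges, away from zero frequency, to *finitely many rings*. The rings are unchanged if rates must be nonnegative and the code must path integrate exactly. At least one ring is present for small $\lambda$ unless all place fields are the same Gaussian. For Gaussian fields whose sizes follow a truncated power law with tail exponent in $(0,2)$, the rings form a hierarchy with bounded ratios across the range of sizes. We prove this for all $\lambda$ when sizes are pooled in each output unit, and for $\lambda$ near 1 when they are read out separately. These results determine the scales of the population code, not the firing patterns of individual cells.

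## 1 Introduction

Why does the brain map space at a discrete set of scales? Grid cells [1] cluster into modules whose spacings increase roughly geometrically [2], while hippocampal place fields grow smoothly along the dorsoventral axis [3].

Mechanistic models show how recurrent dynamics can break a smooth gradient into modules [4, 5], but do not ask whether modules are optimal. Coding arguments derive geometric progressions of periods [6, 7], but start from a code that is already modular. Circuits built from representations of finite groups [8] inherit their discrete scales from a discretized space.

Normative models seek to derive the code from a task. Building on [9], Sorscher et al. [10] showed that linearly reconstructing place cells is a pattern forming problem. Center-surround place fields select a ring in Fourier space, and weak nonnegativity selects hexagons on that ring. With many cells, however, the ring thickens into an annulus. They observed that the apparent hierarchy of scales in their simulations came from the Fourier lattice of the box. The reliance on center-surround tuning and the absence of true modules became central objections to the theory [11]. Nonlinear objectives produce several modules in simulations, supported by heuristic analysis [12, 13], and a recent review identifies nonlinear decoding as the missing ingredient [14]. Identifiability results explain why cells with given frequencies separate into groups [15]. To our knowledge, no position encoding objective has been proved to select several discrete scales from a continuum.

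Here we give such a proof. The theory in [10] uses squared error for simplicity, but the recurrent networks of [10, 16] are trained with cross-entropy. We show that with this loss and a quadratic penalty, the optimal spectrum in a large periodic arena consists of finitely many rings and a component whose frequency tends to zero (Section 3). We determine exactly when rings are present (Section 4). Finally, we show that two scale-free place codes yield a hierarchy of rings, one of them only under a strong penalty (Section 5).

## 2 Encoding position through a softmax

The arena is the torus $\mathbb T=\mathbb R^2/L\mathbb Z^2$, and $\mathbb E_x$ denotes the average over it. A place cell has a center $x'\in\mathbb T$ and a *type* $s$, such as its field size. Types range over a standard probability space $(S,\pi)$, which may be a continuum. A bar denotes the average over types, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. Double integrals are over type and space.

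The tuning curves $p_s$ are jointly measurable radial probability densities on $\mathbb R^2$. We assume throughout that for some $K$,

$$p_s(x)\le Ke^{-|x|/K}\qquad\text{for all }s,x.\tag{1}$$

At position $x$, cell $(s,x')$ has activity $p_s^L(x'-x)$, where the superscript denotes periodization.

A *network* consists of hidden rates $g(x)\in\mathbb R^N$, readout weights $w_s(x')\in\mathbb R^N$ and biases $b_s(x')$, all bounded and measurable. Its prediction is the probability density

$$\hat P(s,x'\mid x)\propto\exp\big(g(x)\cdot w_s(x')+b_s(x')\big)$$

with respect to $d\pi\,dx'$. For fixed $0<\lambda<1$, the objective is

$$\mathcal E_L=-\mathbb E_x\iint p_s^L(x'-x)\log\hat P(s,x'\mid x)+\frac\lambda2\Big(\mathbb E_x|g|^2+\int\mathbb E_{x'}|w_s|^2\,d\pi\Big).\tag{2}$$

As in [10] and in layer-peeled models [17], the rates are optimized freely. We penalize them because a penalty on weights alone could be evaded by rescaling.

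The *excess* of a network is its loss minus the infimum of (2) over all networks of all widths. Its *power spectrum* is

$$\mu_g=\sum_{\xi\in\Gamma}|\tilde g(\xi)|^2\delta_\xi,\qquad \tilde g(\xi)=\mathbb E_x\,g(x)e^{-i\xi\cdot x},\qquad\Gamma=\tfrac{2\pi}L\mathbb Z^2.$$

For radial functions we write $\hat p_s(k)=\int J_0(k|x|)p_s(x)\,dx$.

With a linear readout and squared error, this penalty soft-thresholds singular values. The optimal power at $\xi\ne0$ is then proportional to $(\|\hat p(|\xi|)\|-\theta)_+$ for a threshold $\theta$, so it fills discs and annuli.

## 3 Cross-entropy selects finitely many scales

Let $\omega(t)=\min(t^2,1)$, and let $\Theta_k$ be the uniform probability measure on the circle $|\xi|=k$.

**Theorem 1.** *For every place code satisfying (1) and every $0<\lambda<1$, there are an integer $n\ge0$, radii $0<k_1<\dots<k_n$, powers $m_j>0$ and a number $a>0$ with the following properties.*

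*(i) For every sequence of networks with $L\to\infty$ and excess tending to zero,*

$$\omega(|\xi|)\,\mu_g\ \longrightarrow\ 4a\,\delta_0+\sum_{j=1}^n\omega(k_j)\,m_j\,\Theta_{k_j}\tag{3}$$

*against bounded continuous functions. The total power is $(2+o(1))\log L$.*

*(ii) Vanishing excess is achieved by networks with nonnegative rates and at most $(\log L)^7$ cells that path integrate exactly: $g(x+v)=U(v)g(x)$ for orthogonal matrices $U(v)$.*

By (ii), the conclusion of (i) also holds for networks optimized under nonnegativity, exact path integration, or both. In our construction, ring $j$ is carried by its own group of cells, each a hexagonal grid of wavenumber $k_j+O(1/L)$ multiplied by an envelope.

Most of the power moves to low frequencies, where it suppresses predictions in distant parts of the arena. At any fixed positive wavenumber, only the rings survive.

### 3.1 The rings are the maxima of a residual filter

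The rings can be computed from a convex problem that does not involve $L$. Consider radial functions $q_s\ge0$ of mass $1-\lambda$, and define the *residual filter*

$$f_s(k)=\frac{\hat p_s(k)-\hat q_s(k)}\lambda.$$

The problem is

$$\text{maximize }\ \mathcal H(q)=-\iint q\log q\qquad\text{subject to }\ \|f(k)\|\le1\ \text{ for all }k.\tag{4}$$

We prove in App. A that its solution has the form

$$q_s(x)=\exp\Big(\beta_s-a|x|^2+\sum_{j=1}^nm_jf_s(k_j)J_0(k_j|x|)\Big),\qquad\|f(k_j)\|=1,\tag{5}$$

and in App. B that these are the constants of Theorem 1.

An optimal network predicts approximately $q_s$ plus a uniform background of mass $\lambda$. It can place power only where $\|f\|^2$ is maximal, so $\|f\|^2$ takes the role of the place cell spectrum $\tilde\Sigma$ in [10]. A linear readout can flatten the residual over a whole band. Under a softmax the prediction has Gaussian tails, so the residual is analytic and its maxima are isolated.

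The reduction of symmetric softmax problems to convex problems over circulant logits appears in [18], and the duality between penalized likelihood and maximum entropy is standard [19]. Deducing discreteness from analyticity goes back to Smith's work on channel capacity [20]. The difficulty here is that analyticity is not given: infinitely many scales accumulating at zero frequency could give $q$ heavy tails. We exclude this with a nonlinear version of Linnik's moment argument for characteristic functions [21].

## 4 Only identical Gaussian fields have no rings at weak penalty

**Theorem 2.** *Assume (1) and put $\sigma^2=\frac12\int|x|^2\bar p$.*

*(i) We have $n=0$ if and only if*

$$\big\|\hat p(k)-(1-\lambda)e^{-\sigma^2k^2/(2(1-\lambda))}\big\|\le\lambda\qquad\text{for all }k.\tag{6}$$

*If almost all $p_s$ are the same Gaussian, then $n=0$ for every $\lambda$. Otherwise $n\ge1$ for all sufficiently small $\lambda$.*

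*(ii) Suppose all $p_s$ are the same Gaussian. In networks with excess $o(1/\log L)$, all but a vanishing fraction of the power lies at*

$$|\xi|=(1+o(1))\,\sigma^{-1}\sqrt{(1-\lambda)/\log L}.$$

Thus a preferred spatial period does not require center-surround tuning. At weak penalty, any variation in the size of Gaussian fields suffices. Even identical Gaussians select a ring when rates may take either sign, with a wavelength of order $\sigma\sqrt{\log L}$, far below the size of the box. We do not claim that nonnegative networks reach the accuracy required in (ii). The proof is in App. C.

## 5 Scale-free place fields yield a hierarchy of scales

Let $\varphi_s$ be the centered Gaussian density with covariance $s^2I$. Fix $0<\gamma<2$. For $R\ge2$, let $\pi_R$ be the probability measure proportional to $s^{-1-\gamma}ds$ on $[1,R]$. We consider two place codes.

- **Pooled:** there is one type, and each output unit combines fields of all sizes, $p=\int\varphi_s\,d\pi_R$.
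- **Graded:** each size has its own output units, $p_s=\varphi_s$ and $\pi=\pi_R$.

Let $W(k,k')=\sum_{k\le k_j<k'}m_j$ be the limiting power in a band.

**Theorem 3.** *There is $\lambda_0(\gamma)<1$ with the following property. Take the pooled code with any $0<\lambda<1$, or the graded code with $\lambda_0\le\lambda<1$. Then for $1/R\le k<k'\le1$,*

$$c\log(k'/k)-C\ \le\ W(k,k')\ \le\ C\log(k'/k)+C,$$

*where $c,C>0$ depend only on $\gamma$ and $\lambda$. For the pooled code,*

$$\big|W(k,k')-(2+\gamma)\log(k'/k)\big|\le C.$$

*In particular, for some $B>1$ independent of $R$, every band $[k,Bk)\subset[1/R,1]$ contains a ring, all such bands carry comparable power, and $n\ge\lfloor\log_BR\rfloor$.*

The number of scales is therefore finite for each $R$ and grows without bound with $R$. The scales are geometric up to bounded factors. Since the limit $L\to\infty$ has already been taken, this hierarchy owes nothing to the Fourier lattice. The proof is in App. D.

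## 6 Discussion

Changing the readout in the position encoding objective turns a continuous spectrum into a discrete one. This gives a rigorous instance of the proposal that multiple grid scales reflect nonlinear decoding [12, 14], and problem (4) predicts those scales from place field statistics and a single penalty parameter.

The results have limits. They concern near-global optima in large arenas, and say nothing about training dynamics or convergence rates. They do not force an individual cell to be hexagonal or to use only one ring. Each limiting ring is isotropic, so the shared orientation of biological modules needs a further ingredient. Theorem 3 bounds ratios of neighboring scales from above but does not show that they approach a constant. We have not proved its graded case at weak penalty.

## A The maximum entropy problem

We discard null sets of types without comment. In Apps. A–C, positive constants $c,C$ may depend on the place code and on $\lambda$, but not on $s$ or $L$. The symbol $\asymp$ means equality up to such constants. We use $1-J_0(t)\asymp\omega(t)$ and $|J_0(t)|\le Ct^{-1/2}$.

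Put

$$u_s(k)=\int(1-J_0(k|x|))\,q_s,\qquad v_s(k)=\int(1-J_0(k|x|))\,p_s,\qquad D=u-v.$$

Then $f=1+D/\lambda$, and the constraint in (4) reads

$$A_q(k):=\frac\lambda2\big(\|f(k)\|^2-1\big)=\bar D(k)+\frac{\|D(k)\|^2}{2\lambda}\le0.\tag{7}$$

In particular, feasible points satisfy $\bar u\le\bar v$. Letting $k\to0$ and using Fatou's lemma gives $\int|x|^2\bar q\le\int|x|^2\bar p$. The point $q^0=(1-\lambda)p$ is feasible, with filter $\hat p$.

**Lemma A.1.** *Problem (4) has a unique maximizer $q$. There are $a\ge0$ and a measure $\mu\ge0$ on $(0,\infty)$, carried by $\{\|f\|=1\}$ and with $\int\omega\,d\mu<\infty$, such that*

$$q_s=q_s(0)e^{-\psi_s},\qquad\psi_s(x)=a|x|^2+\int f_s(k)\big(1-J_0(k|x|)\big)\,d\mu(k).\tag{8}$$

*Moreover, $a\int|x|^2(\bar q-\bar p)=0$ and*

$$a\lambda\int|x|^2\bar p+\frac\lambda2\int\big(1-\|\hat p\|^2\big)\,d\mu\le\mathcal H(q)-\mathcal H(q^0).\tag{9}$$

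*Proof.* A maximizing sequence has bounded second moment and entropy, so it has a weak limit point in $L^1$ by the Dunford–Pettis theorem. The constraints are convex and closed in $L^1$. Entropy is weakly upper semicontinuous under a second moment bound, and strictly concave. Hence the maximizer exists and is unique.

Let $\mathcal K$ be the convex set of radial families $q'_s\ge0$ of mass $1-\lambda$ with finite entropy and $\int|x|^2\bar q'<\infty$. For $q'\in\mathcal K$, the function $A_{q'}/\omega$ extends continuously to $[0,\infty]$. Its value at $0$ is $\frac14\int|x|^2(\bar q'-\bar p)$, since $\|D\|^2/k^2\to0$ by dominated convergence. Its value at $\infty$ is $-\lambda/2$. It is convex in $q'$, and strictly negative on $[0,\infty]$ for $q'=q^0$.

The multiplier theorem for strictly feasible convex programs [22, §8.3] therefore gives a finite measure $\tau\ge0$ on $[0,\infty]$, carried by the zeros of $A_q/\omega$, such that $q$ maximizes

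$$\mathcal H(q')-\int (A_{q'}/\omega)\,d\tau$$

over $\mathcal K$. Set $4a=\tau\{0\}$ and $\mu=\tau/\omega$ on $(0,\infty)$. The support property gives $a\int|x|^2(\bar q-\bar p)=0$, and testing with $q^0$ gives (9).

The multiplier term is quadratic along segments in $\mathcal K$, with derivative $\iint\psi\,(q'-q)$ at $q$. By concavity of $\mathcal H$, it follows that $q$ also maximizes $\mathcal H(q')-\iint\psi q'$. Since $|f_s|\le2/\lambda$, we have $|\psi_s|\le C(1+|x|^2)$, so we may test with $q'_s\propto e^{-\psi_s}\mathbf 1_{|x|\le r}$. Letting $r\to\infty$ gives

$$\mathcal H(q)-\iint\psi q\ \ge\ (1-\lambda)\int\log\frac{\int e^{-\psi_s}}{1-\lambda}\,d\pi.$$

Thus $e^{-\psi_s}$ is integrable. Gibbs' inequality gives the reverse bound for each $s$, and its equality case gives (8). ∎

**Lemma A.2.** *Let $\Psi(x)=a|x|^2+\int(1-J_0(k|x|))\,d\mu$. Then $q_s\asymp e^{-\Psi}$ uniformly in $s$.*

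*Proof.* We have $0\le v_s\le C\omega$ and $0\le u_s\le(2+\int|x|^2q_s)\,\omega$. Since $f=1+(u-v)/\lambda$,

$$-C\le\psi_s-\Psi\le C\Big(1+\int|x|^2q_s\Big).$$

Applying this to one type with finite second moment shows that $\int(1+|x|^2)e^{-\Psi}<\infty$. Also $q_s(0)\le C$, because $\psi_s\le C$ on the unit disc. Hence $q_s\le Ce^{-\Psi}$, and the second moments are uniformly bounded. Therefore $|\psi_s-\Psi|\le C$, and normalization gives the claim. ∎

**Lemma A.3.** *The set $\{k>0:\|f(k)\|=1\}$ is finite, and $a>0$. Consequently (5) holds with bounded $\beta_s$, and $\int|x|^2\bar q=\int|x|^2\bar p$.*

*Proof.* Suppose first that $A_q$ vanishes along a sequence decreasing to $0$. We show that this forces exponential tails.

Let $\alpha_l=4^{-l}(l!)^{-2}$. For $r\ge2$, write

$$1-J_0(t)=\sum_{l=1}^{r-1}(-1)^{l+1}\alpha_lt^{2l}+(-1)^{r+1}\rho_r(t).$$

Since $J_0$ is an average of cosines, the Taylor inequalities for the cosine give

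$$0\le\rho_r(t)\le\min\big(\alpha_rt^{2r},\alpha_{r-1}t^{2r-2}\big).$$

Also $\rho_r(t)\sim\alpha_rt^{2r}$ as $t\to0$. Define

$$q_s^{(l)}=\alpha_l\int|x|^{2l}q_s,\qquad p_s^{(l)}=\alpha_l\int|x|^{2l}p_s,\qquad d_l=q^{(l)}-p^{(l)},$$

and let $e_l=\sup_s(q_s^{(l)}+p_s^{(l)})$. By (1), $p_s^{(l)}\le C^l$. By Lemma A.2, $e_1<\infty$.

Assume $e_1,\dots,e_{r-1}$ are finite. Lemma A.2 and dominated convergence give, uniformly in $s$,

$$D_s(k)=\sum_{l=1}^{r-1}(-1)^{l+1}d_l(s)k^{2l}+o(k^{2r-2}).$$

This expansion has no constant term, so it determines $D_s^2$ up to $o(k^{2r})$. Hence

$$A_q(k)=\Pi(k)+(-1)^{r+1}\Big[\int\rho_r(k|x|)\bar q-k^{2r}\Big(\bar p^{(r)}+\frac1{2\lambda}\sum_{l=1}^{r-1}\langle d_l,d_{r-l}\rangle\Big)\Big]+o(k^{2r}),$$

where $\Pi$ is a polynomial of degree at most $2r-2$. The bracket is $o(k^{2r-2})$, so the sequence of zeros forces $\Pi=0$. Dividing by $k^{2r}$ along that sequence and applying Fatou's lemma bounds $\bar q^{(r)}$. Since $q_s\le C\bar q$, we obtain

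$$e_r\le C^r+C\sum_{l=1}^{r-1}e_le_{r-l}\qquad(r\ge1),$$

with $C$ independent of $r$.

The $e_r$ are thus dominated by the Taylor coefficients of the solution of $Y=Ct/(1-Ct)+CY^2$ with $Y(0)=0$. That solution is analytic near $0$, so $e_r$ grows at most geometrically. Since $\sum_{r\ge0}\alpha_rt^{2r}=I_0(t)\ge ce^{t/2}$, the $q_s$ have a uniformly bounded exponential moment.

It follows that $A_q=\frac\lambda2(\int f_s^2\,d\pi-1)$ is holomorphic in a strip around the real axis. Its zeros accumulate at $0$, so it vanishes identically. This contradicts $A_q(\infty)=-\lambda/2$.

The positive zeros of $A_q$ therefore lie in a compact subset of $(0,\infty)$. Hence $\mu$ is finite and $q_s\asymp e^{-a|x|^2}$. Integrability forces $a>0$. Now $A_q$ is holomorphic in a strip and not identically zero, so it has finitely many zeros in that compact set. The remaining assertions follow from Lemma A.1. ∎

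## B Proof of Theorem 1

Let $M=\log(L^2/\lambda)$. We identify $\mathbb T$ with the centered square of side $L$.

**Lemma B.1.** *Let $q$ be feasible for (4), with $q_s\le Ce^{-|x|/C}$. Put $Q_s=q_s^L+e^{-M}$. Let $f_s(\xi)=f_s(|\xi|)$ for $\xi\in\Gamma\setminus\{0\}$, and set $f_s(\xi)=0$ at $\xi=0$. Every network satisfies*

$$\begin{aligned}\mathcal E_L={}&\mathcal H(Q)+\mathbb E_x\,\mathrm{KL}\big(Q(\cdot-x)\,\big\|\,\hat P(\cdot\mid x)\big)\\&+\frac\lambda2\int(1-\|f\|^2)\,d\mu_g+\frac\lambda2\sum_\xi\int|\tilde w_s(\xi)-f_s(\xi)\tilde g(\xi)|^2\,d\pi.\end{aligned}\tag{10}$$

*Moreover, $\mathcal H(Q)=\lambda M+\mathcal H(q)+o(1)$.*

*Proof.* Each $Q_s$ is a probability density on $\mathbb T$. Split $p^L=Q+(p^L-Q)$ in the cross-entropy. The first part gives the entropy and KL terms. The second has zero spatial integral, so it annihilates both the biases and the softmax normalizer. By Parseval's identity it contributes

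$$-\lambda\sum_\xi\int f_s(\xi)\,\tilde w_s(\xi)\cdot\tilde g(-\xi)\,d\pi.$$

Completing the square gives (10).

With $h(t)=-t\log t$, we have

$$\mathcal H(Q)-\lambda M=\iint\big[h(q^L+e^{-M})-h(e^{-M})\big].$$

The integrand is bounded in absolute value by $C\sqrt{q^L}\le Ce^{-|x|/C}$ on the square. Dominated convergence gives the last claim. ∎

Call a network a *block* if $b=0$ and both $g(x)\cdot g(x+y)$ and the logits $Z_s(y)=g(x)\cdot w_s(x+y)$ are independent of $x$. A block path integrates exactly, because $g(x)\mapsto g(x+v)$ preserves inner products and so extends to an orthogonal map. The next lemma is Maurey's sampling argument [23].

**Lemma B.2.** *Suppose a random block has $|Z|\le B_0$, mean logits $z$ and mean penalty $\mathcal P$. For every $\ell$, some concatenation of $\ell$ realizations, with rates and weights scaled by $\ell^{-1/2}$, is a block satisfying*

$$\mathcal E_L\le-\iint p^Lz+\log\iint e^z+\mathcal P+\frac{B_0^2}{2\ell}.$$

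*Proof.* Concatenation averages the logits and the penalties. For independent realizations, Hoeffding's lemma bounds the expected exponential of the averaged logit by $e^{z+B_0^2/2\ell}$. Jensen's inequality then gives the stated bound on the expected loss. ∎

From now on $q$ is the maximizer (5).

**Lemma B.3.** *For large $L$ there are blocks with $g\ge0$, at most $(\log L)^7$ cells, and $\mathcal E_L\le\lambda M+\mathcal H(q)+o(1)$.*

*Proof. Envelopes.* Let $r=\lceil3\log M\rceil$ and $\varepsilon=3a/(rM)$. Draw $\zeta_1,\dots,\zeta_r\in\Gamma$ independently with weights proportional to $e^{-|\zeta|^2/4\varepsilon}$. For $\theta\in\{0,\frac{2\pi}3,\frac{4\pi}3\}^r$, define the Riesz product

$$\phi_\theta(x)=\prod_{i=1}^r\sqrt{2/3}\,\big(1+\cos(\zeta_i\cdot x+\theta_i)\big)\ge0.$$

The average of $\phi_\theta(x)\phi_\theta(x+y)$ over $\theta$ is $\prod_i\frac13(2+\cos\zeta_i\cdot y)$. By Poisson summation, its expectation on the square is

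$$E(y)=\Big(\frac{2+e^{-\varepsilon|y|^2}}3\Big)^r+O(e^{-L}).$$

*Grids.* Independently for each $j$, take a uniformly rotated triple of vectors of length $k_j$ at angles of $120^\circ$. Round them, with error $O(1/L)$, to vectors $\xi_{j0},\xi_{j1},\xi_{j2}\in\Gamma$ that sum to zero. For $l\in\mathbb Z_7$, put

$$H_{jl}(x)=\sqrt{2/3}\,\sum_{i=0}^2\cos\big(\xi_{ji}\cdot x+2\pi\,2^il/7\big).$$

The three arguments sum to a multiple of $2\pi$, so $H_{jl}\ge-\sqrt{3/2}$. Averaged over $l$, the function $H_{jl}$ vanishes and $H_{jl}(x)H_{jl}(x+y)$ equals $\frac13\sum_i\cos\xi_{ji}\cdot y$.

*Cells.* Let $M'=M-\frac32\sum_jm_j$. Use the following groups, dividing rates and weights by the square root of the group size.

| Group | Rate | Readout weight |
|---|---|---|
| Coarse, indexed by $\theta$ | $\sqrt{M'}\,\phi_\theta$ | $(M'+\beta_s)\,\phi_\theta/\sqrt{M'}$ |
| Ring $j$, indexed by $(\theta,l)$ | $\sqrt{m_j}\,\phi_\theta\,(\sqrt{3/2}+H_{jl})$ | $\sqrt{m_j}\,\phi_\theta\,(\sqrt{3/2}+f_s(k_j)H_{jl})$ |

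This is a block with nonnegative rates and $|Z|\le CM$. Since $\|f(k_j)\|=1$, its penalty is

$$\mathcal P=\lambda\Big(M+\bar\beta+\sum_jm_j\Big)+o(1).$$

Its mean logits are $z_s=E\,(M+\beta_s+h_s)$, where $h_s$ is uniformly bounded and tends pointwise to the Bessel sum in (5).

*Loss.* We have $M(1-E)\to a|y|^2$ and $0\le M(1-E)\le a|y|^2+1$. Thus $z-M\to\log q$ pointwise, and $\iint p^L(z-M)\to\iint p\log q$.

To evaluate $\iint e^{z-M}$, split the square into three regions.

- On $|y|^2\le M$ we have $M(1-E)\ge c|y|^2-1$. By dominated convergence, the contribution tends to $\iint q=1-\lambda$.
- On $M<|y|^2\le M^2$ we have $E\le1-c$. The contribution is $O(M^2e^{-cM})$.
- On $|y|>M$ we have $ME\le2M(2/3)^r\to0$. The contribution tends to $e^{-M}L^2=\lambda$.

Hence $\iint e^{z-M}\to1$. Lemma B.2 with $\ell=\lceil M^3\rceil$ gives

$$\mathcal E_L\le-\iint p\log q+\lambda\Big(M+\bar\beta+\sum_jm_j\Big)+o(1).$$

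By (5) and the equality of second moments, $\iint(p-q)\log q=\lambda(\bar\beta+\sum_jm_j)$. This yields the claimed loss. The width is $\ell\,3^r(1+7n)=O(M^{6.3})$. ∎

Lemmas B.1 and B.3 prove part (ii) and show that $\inf\mathcal E_L=\mathcal H(Q)+o(1)$.

*Proof of part (i).* If the excess tends to zero, so do the three nonnegative terms following $\mathcal H(Q)$ in (10). Applying Lemma B.1 to $q^0$ instead, and using $1-\|\hat p\|^2\ge c\,\omega$, gives

$$\int\omega\,d\mu_g\le C.\tag{11}$$

Since $\int(1-\|f\|^2)\,d\mu_g\to0$, the measures $\omega\mu_g$ are tight. Their limit points are carried by the origin and the finitely many circles on which $\|f\|=1$. Fix $0<\delta<1$ below the radii of all these circles. Along a subsequence,

$$\frac12\int_{|\xi|<\delta}\xi\xi^{T}\,d\mu_g\to\mathbf A,\qquad\mu_g|_{\{|\xi|\ge\delta\}}\to\mu_\infty.$$

It remains to identify these limits.

Average $\log\hat P(s,x\pm y\mid x)$ over $x$ and the sign. The result is

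$$F_s(y)=\eta_s+\sum_{\xi\ne0}\nu_s(\xi)\cos\xi\cdot y,\qquad\nu_s(\xi)=\operatorname{Re}\,\tilde w_s(\xi)\cdot\tilde g(-\xi),$$

for some constants $\eta_s$. Let $\chi(t)=e^t-1-t$. The KL divergence is the integral of $Q\,\chi(\log\hat P-\log Q)$. Since $\chi$ is convex and $Q$ is even, $\iint Q\,\chi(F-\log Q)\to0$. As $\chi(t)\ge c\min(t^2,|t|)$,

$$\iint Q\,|F-\log Q|\to0.\tag{12}$$

In particular $F\to\log q$ in $L^1$ on $S$ times any fixed disc.

By Cauchy–Schwarz, (11) and the last term of (10), we may replace $\nu_s$ by $f_s|\tilde g|^2$ in $F_s(0)-F_s(y)$. The error tends to zero in $L^1(\pi)$, locally uniformly in $y$. Since $f_s(k)\to1$ as $k\downarrow0$,

$$F_s(0)-F_s(y)\to y^T\mathbf Ay+\int f_s(\xi)(1-\cos\xi\cdot y)\,d\mu_\infty.$$

It follows that $F_s(0)$ converges in $L^1(\pi)$, and that the right side equals $\psi_s(y)$ up to a constant. The constant is zero, as is seen at $y=0$.

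Comparing growth at infinity gives $\mathbf A=aI$. Uniqueness of Fourier transforms of even measures then gives $f_s\mu_\infty=f_s\sum_jm_j\Theta_{k_j}$. Multiplying by $f_s$ and averaging over types yields $\mu_\infty=\sum_jm_j\Theta_{k_j}$. The mass of the limit of $\omega\mu_g$ at the origin is $2\operatorname{tr}\mathbf A=4a$. This proves (3).

Finally, $Q\ge\lambda/L^2$ and (12) give $\bar\eta=\int\mathbb E_y\log Q_s\,d\pi+o(1)=-M+o(1)$. Hence $\sum_{\xi\ne0}\bar\nu(\xi)=M+O(1)$. We also have $|\bar f-1|\le C\omega$ off the origin, and $\mu_g\{0\}\to0$ by (10). By (11) and Cauchy–Schwarz, the same sum equals

$$\mu_g(\mathbb R^2)+O(1)+o\big(\mu_g(\mathbb R^2)^{1/2}\big).$$

Thus $\mu_g(\mathbb R^2)\sim M\sim2\log L$. ∎

## C Proof of Theorem 2

*(i)* Let $q^G$ be the centered isotropic Gaussian with mass $1-\lambda$ and $\int|x|^2q^G=2\sigma^2$, the same for every type. Condition (6) says that $q^G$ is feasible.

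If $n=0$, Lemma A.3 gives $q=q^G$, so (6) holds. Conversely, $q^G$ maximizes entropy under the second moment bound obeyed by every feasible point. If it is feasible, then $q=q^G$. The Bessel sum in (5) is then a polynomial tending to zero at infinity, so it vanishes. The functions $J_0(k_j|x|)$ are linearly independent and $\|f(k_j)\|=1$, so $n=0$.

If (6) holds along a sequence $\lambda\to0$, then $\hat p_s(k)=e^{-\sigma^2k^2/2}$ for almost every $s$. For this Gaussian code, with $t=\sigma^2k^2/2$,

$$\lambda f=e^{-t}-(1-\lambda)e^{-t/(1-\lambda)}.$$

This decreases strictly from $\lambda$ to $0$, so (6) holds for every $\lambda$.

*(ii)* Here $q=e^{\beta-a|y|^2}$ with $a=(1-\lambda)/2\sigma^2$, and $1-f(k)\sim c_0k^4$ as $k\to0$, for some $c_0>0$. Put $k_0^2=4a/M$, and let $z$ be the periodization of

$$z_0(y)=(M+\beta)J_0(k_0|y|)\,e^{-|y|^2/M^8}.$$

The function $z_0$ is the Fourier transform of $(M+\beta)\Theta_{k_0}$ convolved with a Gaussian of width $O(M^{-4})$. Thus $z$ has nonnegative Fourier coefficients.

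Sample $\xi$ in proportion to these coefficients and take $g=w=\sqrt{z(0)}\,(\cos\xi\cdot x,\sin\xi\cdot x)$. Lemma B.2 with $\ell\to\infty$, together with $\log t\le t-1$, gives

$$\inf\mathcal E_L-\mathcal H(Q)\le\int Q\,\chi(z-M-\log Q)+\Big[\lambda z(0)-\int(p^L-Q)z\Big].$$

The uniform part of $Q$ and the periodization affect the bracket by $O(M^9/L^2)$. Since $f$ is Lipschitz, the bracket equals

$$\lambda(M+\beta)(1-f(k_0))+O(M^{-3})=(1+o(1))\,\lambda c_0Mk_0^4.$$

The first integral is $O(M^{-2})$, by three estimates.

- For $|y|\le\log M$, the argument of $\chi$ is $O((1+|y|^4)/M)$, and $Q\le2q$.
- For $\log M<|y|\le M^5$, the integrand is at most $e^{z-M}+CMQ\le CMe^{-c\log^2M}$. Here we used $J_0\le1-c\,\omega$.
- For $|y|>M^5$, the argument of $\chi$ is $O(e^{-M})$.

Since $Mk_0^4\asymp1/M$, identity (10) shows that a network with excess $o(1/M)$ satisfies

$$\int(1-f^2)\,d\mu_g\le(2+o(1))\,c_0Mk_0^4.$$

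Restrict $\mu_g$ to a disc around the origin whose radius tends to zero sufficiently slowly. Its fourth moment is then at most $(1+o(1))Mk_0^4$. By Theorem 1, its second moment is $(1+o(1))Mk_0^2$ and its mass is $(1+o(1))M$. Over this disc, therefore,

$$\int\big(|\xi|^2/k_0^2-1\big)^2\,d\mu_g=o(M).$$

Chebyshev's inequality and $k_0^2\sim(1-\lambda)/(\sigma^2\log L)$ finish the proof. ∎

## D Proof of Theorem 3

Constants now depend only on $\gamma$ and $\lambda$. In the graded case we assume $\lambda\ge3/4$. For both codes, direct integration gives

$$\bar v(k)=\int(1-e^{-s^2k^2/2})\,d\pi_R\asymp\min\big(1,k^\gamma,R^{2-\gamma}k^2\big).$$

Feasibility and Lemma A.3 give

$$\int\omega(k|x|)\,\bar q\le C\bar v(k),\qquad\int|x|^2\bar q\asymp R^{2-\gamma}.\tag{13}$$

In particular, $\int_{|x|>t}\bar q\le Ct^{-\gamma}$. Gibbs' inequality against a multiple of $(1+|x|)^{-3}$ then gives $\mathcal H(q)\le C$. We also have $\mathcal H(q^0)\ge0$ and $1-\|\hat p\|^2\ge\bar v\ge c\,\omega$. Thus (9) yields

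$$a+\int\omega\,d\mu\le C.\tag{14}$$

In the pooled case, choose $\kappa_0\in(0,1]$, independent of $R$, so that $\bar v\le\lambda$ on $(0,\kappa_0]$. At a ring $k_j\le\kappa_0$, equality in (7) forces $D=0$, so $f=1$ and $\bar u=\bar v$.

In the graded case, take $\kappa_0=1$. At a ring we have $\int D(2\lambda+D)\,d\pi=0$ with $\frac12\le2\lambda+D\le2$, so $\bar u\ge\bar v/4$. In both cases,

$$\int\omega(k_j|x|)\,\bar q\ge c\,\bar v(k_j)\qquad(k_j\le\kappa_0).\tag{15}$$

The constants in (13) and (15) depend only on $\gamma$. By (14), the range $[\kappa_0,1]$ affects only the additive constants in the theorem, so we may assume $1/R<\kappa_0$.

**Lemma D.1.** *For a suitable $\lambda_0(\gamma)$, under the hypotheses of Theorem 3,*

$$m(\kappa):=\kappa^{-2}\Big(a+\sum_{k_j\le\kappa}m_jk_j^2\Big)\le C\qquad\text{for all }\kappa\ge1/R.$$

*Proof.* The maximum $m$ of $m(\kappa)$ is attained at $\kappa=1/R$ or at a ring. Fix such a $\kappa$. Every octave above $1/R$ has $\mu$-mass at most $4m$. If $\kappa\ge\kappa_0$, the claim follows from (14), so assume $\kappa<\kappa_0$.

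*A lower bound on the tail of $q$.* Let $k_*$ be the largest ring radius not exceeding $\kappa$, or $0$ if there is none. Put

$$\Omega(x)=\kappa^2\min(|x|^2,k_*^{-2}).$$

Either $k_*=\kappa$ or $\kappa=1/R$. In both cases (13) and (15) give $\int\Omega\bar q\ge c\kappa^\gamma$.

For $T>1$, the region $|x|<1/(T\kappa)$ contributes at most $CT^{\gamma-2}\kappa^\gamma$, by (13) at $k=T\kappa$. If $k_*>0$, the region $|x|>T/k_*$ contributes at most $CT^{-\gamma}\kappa^\gamma$, by (13) at $k=k_*/T$. Hence for a large $T=T(\gamma)$,

$$\int_X\Omega\,\bar q\ge c_\gamma\kappa^\gamma,\qquad X=\{1/(T\kappa)\le|x|\le T/k_*\}.\tag{16}$$

On $X$ we have $\Omega\ge T^{-2}\max(1,\kappa^2|x|^2)$.

*Large $m$ suppresses this tail.* Let $r=\delta/\kappa$, with $\delta$ small in terms of $T$. For $x\in X$,

$$\psi_s(x)-\int\psi_s\varphi_r=a(|x|^2-2r^2)+\sum_jm_jf_s(k_j)\,G(k_j),\tag{17}$$

where $G(k)=e^{-k^2r^2/2}-J_0(k|x|)$.

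For a small absolute constant $c_1$, we have $G(k)\ge c\,\omega(k|x|)$ whenever $k\le c_1/r$. This range includes all $k\le\kappa$. For larger $k$ we have $G(k)\ge-C(k|x|)^{-1/2}$. Summing over octaves gives

$$\sum_jm_j\,G(k_j)_-\le Cm\sqrt{\delta T},\qquad\sum_{k_j>\kappa}m_j|G(k_j)|\le C_{\delta,T}\,m.$$

In the graded case, $-2(1-\lambda)\le f_s\le2$ everywhere. Also $f_s(k)\ge e^{-1/2}-\frac14>\frac13$ if $s\le1/\kappa$ and $k\le\kappa$. For these types, (17) is at least

$$cm\,\Omega(x)-Cm\sqrt{\delta T}-C_{\delta,T}(1-\lambda)m,$$

with $c$ and $C$ absolute. Choose $\delta$, and then $\lambda_0$, in terms of $\gamma$ so that the last two terms total at most half of the first.

In the pooled case, $f(k_j)=1$ except on rings of bounded total mass, by (14). The same estimate then holds with its last term replaced by a constant.

Thus (17) is at least $cm\Omega(x)-C$ for the single pooled type, and for graded types $s\le1/\kappa$. Call these types *confined*.

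The integral $\int\varphi_r(y)\log\omega(|y|/r)\,dy$ is an absolute constant, so Jensen's inequality gives

$$\exp\int\varphi_r\log q_s\le Cr^{-2}\int\omega(|y|/r)\,q_s(y)\,dy.$$

Combining this with (8), (13) and (17), we obtain on $X$

$$\int_{\text{confined}}q_s(x)\,d\pi\le C\kappa^{2+\gamma}e^{-cm\Omega(x)}.$$

Other types exist only in the graded case with $\kappa>1/R$. Then $k_*=\kappa$ and $\Omega\le1$, so they contribute at most

$$(1-\lambda)\,\pi_R(s>1/\kappa)\le C_\gamma(1-\lambda)\kappa^\gamma$$

to (16). After increasing $\lambda_0$, this is at most half the lower bound in (16). Therefore

$$c\le\kappa^2\int_X\Omega\,e^{-cm\Omega}\,dx\le\int_{\mathbb R^2}|y|^2e^{-cm|y|^2/T^2}\,dy\le Cm^{-2}.$$

Hence $m\le C$. ∎

*Completion of the proof.* Lemma D.1 bounds the mass of each octave, which gives the upper bound on $W$.

For $k\in[1/R,\kappa_0]$ and $1/(Tk)\le|x|\le T/k$, the same lemma gives

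$$\psi_s(x)=\sum_{k_j\ge k}m_jf_s(k_j)+O(1).$$

Here we used $1-J_0(t)\le t^2/4$ for rings below $k$, and summed $|J_0(t)|\le Ct^{-1/2}$ over octaves above $k$. On this annulus, therefore, $\bar q\asymp\Lambda(k)$, where

$$\Lambda(k)=\int q_s(0)\exp\Big(-\sum_{k_j\ge k}m_jf_s(k_j)\Big)\,d\pi.$$

By (13),

$$\Lambda(k)\le Ck^{2+\gamma}.\tag{18}$$

The reverse bound $\Lambda(k)\ge ck^{2+\gamma}$ holds whenever $k$ is a ring radius, because the derivation of (16) applies with $\kappa=k_*=k$.

It also holds at $k=\kappa_0$. Indeed, (14) gives $|\psi_s|\le C(1+|x|^2)$, and (13) puts half the mass of $\bar q$ in a disc of bounded radius. Hence $\Lambda(\kappa_0)\asymp\bar q(0)\asymp1$.

Now let $1/R\le k<k'\le\kappa_0$. Let $k''$ be the smallest ring radius in $[k',\kappa_0]$, or $\kappa_0$ if there is none. Since $f_s\le2$,

$$Ck^{2+\gamma}\ge\Lambda(k)\ge e^{-2W(k,k')}\Lambda(k'')\ge c\,e^{-2W(k,k')}(k')^{2+\gamma}.$$

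This is the lower bound on $W$.

In the pooled case, $\log\Lambda(k)=-\mu([k,\infty))+O(1)$. Thus (18) gives

$$\mu([k,\infty))\ge(2+\gamma)\log(1/k)-C.$$

Applying the reverse bound at the smallest ring radius in $[k,\kappa_0]$, or at $\kappa_0$ if there is none, gives the matching upper bound. Subtracting these estimates at $k$ and $k'$ completes the proof. ∎
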